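# A Short Proof of Representation Insensitivity and Specificity for the IDMM and Related Inference Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An inference system describes predictive inference for exchangeable variables by attaching a cone of polynomials to every finite category set. De Cooman, De Bock and Diniz (2015) proved that their nearly vacuous, skeptically cautious, IDMM, skeptical IDMM and Haldane systems are coherent, representation insensitive and specific. Here IDMM refers to their modified Imprecise Dirichlet Multinomial Model, with any hyperparameter $s>0$.

We give a short, self-contained proof of this result. For homogeneous polynomials, the two inference principles merge into one invariance condition under linear substitutions. For the IDMM, this condition follows from an induction on the degree. Both skeptical constructions are instances of one operation, which we show preserves the three properties jointly. We also recover the characterisation of the IDMM immediate predictive lower previsions as the most conservative ones among systems with these three properties, concave surprise, and a given lower probability in $(0,1)$ for repeating a single observation.

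## 1. Introduction

Our subject is the prediction of future values of an exchangeable sequence $X_1,X_2,\dots$ of variables in a finite set of categories. The choice of this set is often rather arbitrary, and we may ask that predictions should not depend on it. One such demand is *representation insensitivity*: merging or renaming categories should not affect inferences that can be stated in terms of the new categories. It goes back to Walley (1996). Another is *specificity* (Bernard, 1997, 2005): if the future observations are known to lie in a subset of the categories, then past observations outside that subset may be discarded.

Both demands are closely tied to the Imprecise Dirichlet Multinomial Model, or IDMM, of Walley and Bernard (1999). De Cooman, Miranda and Quaeghebeur (2009) studied them for the prediction of a single observation. Later, De Cooman and Quaeghebeur (2012) showed that exchangeable sets of desirable gambles are represented by cones of polynomials. This allowed De Cooman, De Bock and Diniz (2015), henceforth CBD, to treat any number of future observations, also after conditioning on events of lower probability zero.

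The central result of CBD is that five kinds of inference system, including a modified IDMM, are coherent and obey both principles. It is spread over their Theorems 16, 20, 21, 24 and 25, and we restate it as Theorem 1 below. Their proof uses more than thirty auxiliary lemmas and propositions, and we know of no later, shorter one. We prove the same statement, without using any of their results, by means of three simplifications.

First, we work with homogeneous polynomials. Merging and discarding categories are then linear substitutions of the same type, and the two principles become a single condition. Hypergeometric expectations and changes of Bernstein basis are no longer needed.

Secondly, we leave the Dirichlet moments unnormalised. One induction then replaces the separate renaming, pooling and restriction properties of the Dirichlet distribution.

Thirdly, we show that *any* system with the three properties can be made skeptical without losing them. CBD treat two skeptical constructions, determine the posterior cones for each, and verify each principle for each by following the minimal faces on which a polynomial does not vanish. We need one argument, which involves no posterior cones, and whose invariance part involves no minimal faces.

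Several ingredients are borrowed. The systems, and the description of the skeptical ones through faces of the simplex, are due to CBD. Our proofs of Proposition 8 and Theorem 9 condense their arguments. Homogenisation is a standard device for polynomials on a simplex (Hardy, Littlewood, & Pólya, 1952). Lemma 5 is an algebraic form of classical facts about gamma variables and Pólya urns (Ferguson, 1973; Blackwell & MacQueen, 1973). The last step in the proof of Theorem 7 follows the pattern of the back-and-forth argument for bounded morphisms in modal logic (Blackburn, de Rijke, & Venema, 2001).

Section 2 contains the definitions and the main theorem, and Section 3 the single invariance condition. We verify this condition for the nearly vacuous, IDMM and Haldane systems in Section 4, and for the skeptical systems in Section 5. Section 6 deals with the characterisation of the IDMM immediate predictions, and Section 7 concludes. The proofs are collected in Appendix A. The only external result they use is the formula for the moments of a Dirichlet distribution.

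## 2. Inference Systems

The definitions in this section are those of CBD, in slightly lighter notation.

### 2.1 Polynomials and Coherence

A *category set* is a non-empty finite set $A$. For $\theta\in\mathbb R^A$ and $E\subseteq A$, let $\theta_E:=\sum_{x\in E}\theta_x$. The simplex $\Sigma_A$ consists of all $\theta\ge0$ with $\theta_A=1$, and $\operatorname{int}(\Sigma_A)$ of those with strictly positive components. For non-empty $K\subseteq A$, we identify $\Sigma_K$ with a face of $\Sigma_A$. A *count vector* is any $m\in\mathbb N_0^A$, zero included, and we let
$$\theta^m:=\prod_{x\in A}\theta_x^{m_x}\quad\text{and}\quad A[m]:=\{x\in A: m_x>0\}.$$

A *form* is a homogeneous polynomial on $\mathbb R^A$; zero counts as a form of every degree. Every polynomial on $\Sigma_A$ is the restriction of a form of positive degree: multiply its terms by suitable powers of $\theta_A$. A form that vanishes on $\Sigma_A$ vanishes on the positive orthant, and is therefore zero. We say that a form belongs to a set of polynomials on $\Sigma_A$ when its restriction does.

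The Bernstein basis polynomials are positive multiples of the monomials $\theta^m$. The *Bernstein positive* polynomials are therefore the restrictions of the non-zero forms with non-negative coefficients. A set of polynomials on $\Sigma_A$ is *Bernstein coherent* if

- **B1.** it does not contain $0$;
- **B2.** it contains all Bernstein positive polynomials;
- **B3.** it is closed under addition and under multiplication by positive reals.

An *inference system* $\Phi$ assigns a set $\Phi(A)$ of polynomials on $\Sigma_A$ to each category set $A$. It is *coherent* if every $\Phi(A)$ is Bernstein coherent. Inclusions, intersections and unions of systems are taken for each $A$ separately. Smaller systems are more conservative.

### 2.2 Predictive Models and Inference Principles

A *gamble* on $n\ge1$ future observations is a map $f\colon A^n\to\mathbb R$. Its multinomial expectation is the form
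$$M_f(\theta):=\sum_{(x_1,\dots,x_n)\in A^n}f(x_1,\dots,x_n)\,\theta_{x_1}\cdots\theta_{x_n},$$
and every form of degree $n$ arises in this way. In a coherent system $\Phi$, the set of gambles that are *desirable* after a sample with count vector $m$ is
$$\mathcal D_A^n\rfloor m:=\{f:\theta^mM_f\in\Phi(A)\}.\tag{1}$$
We have dropped a multinomial coefficient here, as B3 allows. The case $m=0$ gives the prior model. The associated *lower prevision* is
$$\underline P_A^n(f|m):=\sup\{\mu\in\mathbb R: f-\mu\in\mathcal D_A^n\rfloor m\}.$$

The two principles are the following requirements, for all $n\geq1$ and all count vectors $m$ on $A$. We write $\mathbb I_E$ for the indicator of a set $E$.

**Representation insensitivity.** For every onto map $\rho\colon A\to D$ and every gamble $f$ on $D^n$,
$$f\circ\rho\in\mathcal D_A^n\rfloor m\iff f\in\mathcal D_D^n\rfloor m',\tag{RI}$$
where $\rho$ acts on each observation, and $m'$ is the count vector of the relabelled sample.

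**Specificity.** For every non-empty $B\subseteq A$ and every gamble $f$ on $B^n$,
$$f\mathbb I_{B^n}\in\mathcal D_A^n\rfloor m\iff f\in\mathcal D_B^n\rfloor m',\tag{SP}$$
where $m'$ is the restriction of $m$ to $B$.

We denote by $\mathbb C_{\mathrm{rs}}$ the class of coherent systems that satisfy both.

### 2.3 The Main Theorem

For $s>0$, let $\Delta_A^s:=\{\alpha\in\mathbb R_{>0}^A:\alpha_A<s\}$, and let $\mathrm{Di}_A(\cdot|\alpha)$ be the expectation under the Dirichlet distribution with parameter $\alpha$. The five systems are as follows.

- The *nearly vacuous* system: $\Phi_{\mathrm{NV}}(A)$ consists of the polynomials that are positive on $\operatorname{int}(\Sigma_A)$.
- The *IDMM* system: $\Phi^s_{\mathrm{IDM}}(A)$ consists of the polynomials $p$ with $\mathrm{Di}_A(p|\alpha)>0$ for all $\alpha\in\Delta_A^s$.
- The *Haldane* system: $\Phi_{\mathrm H}:=\bigcup_{s>0}\Phi^s_{\mathrm{IDM}}$.
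- The *skeptically cautious* system: $\Phi_{\mathrm{SC}}(A)$ consists of the non-empty finite sums of polynomials $\theta^mq$, where $m\ne0$ and $q$ is positive on $\operatorname{int}(\Sigma_{A[m]})$.
- The *skeptical IDMM* system: $\Phi^s_{\mathrm{SI}}(A)$ consists of the polynomials $p\neq0$ such that $p|_{\Sigma_K}\in\Phi^s_{\mathrm{IDM}}(K)$ whenever $K$ is minimal among the non-empty subsets of $A$ with $p|_{\Sigma_K}\ne0$.

**Theorem 1** (CBD, Theorems 16, 20, 21, 24 and 25). *For every $s>0$, the systems $\Phi_{\mathrm{NV}}$, $\Phi^s_{\mathrm{IDM}}$, $\Phi_{\mathrm H}$, $\Phi_{\mathrm{SC}}$ and $\Phi^s_{\mathrm{SI}}$ are coherent, representation insensitive and specific.*

## 3. Representation Insensitivity and Specificity as a Single Condition

A *partial relabelling* from $A$ onto $D$ is an onto map $\rho\colon B\to D$, where $\emptyset\neq B\subseteq A$. It discards the categories outside $B$, and merges or renames the others. Its *linear map* is the surjection $R\colon\mathbb R^A\to\mathbb R^D$ given by
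$$(R\theta)_z:=\sum_{x\in\rho^{-1}(z)}\theta_x .$$
We write $\vartheta$ for the variable in $\mathbb R^D$. We call a system $\Phi$ *invariant* if
$$\theta^m\,(P\circ R)\in\Phi(A)\iff\vartheta^{Rm}\,P\in\Phi(D)\tag{I}$$
for all partial relabellings, all count vectors $m$ on $A$, and all forms $P$ of positive degree on $\mathbb R^D$.

**Proposition 2.** *A coherent inference system belongs to $\mathbb C_{\mathrm{rs}}$ if and only if it is invariant.*

Condition (I) is preserved by all intersections and unions. Conditions B1–B3 are preserved by non-empty intersections, and by unions of non-empty chains. This gives the following at once.

**Corollary 3.** *The class $\mathbb C_{\mathrm{rs}}$ is closed under non-empty intersections and under unions of non-empty chains.*

*Running Example.* Let $A=\{1,2,3,4\}$ and $D=\{a,b\}$. Send $1$ and $2$ to $a$, send $3$ to $b$, and discard $4$. For $m=(1,0,0,2)$ and $P=t\vartheta_a-\vartheta_b$ with $t>0$, Condition (I) reads
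$$\theta_1\theta_4^2\,[t(\theta_1+\theta_2)-\theta_3]\in\Phi(A)\iff\vartheta_a(t\vartheta_a-\vartheta_b)\in\Phi(D).\qquad\Diamond$$

## 4. The Nearly Vacuous, IDMM and Haldane Inference Systems

These systems are defined by positivity over a set of parameters, and $R$ maps these sets onto one another:
$$R(\Delta_A^s)=\Delta_D^s\text{ for all }s>0,\quad\text{and hence}\quad R(\mathbb R_{>0}^A)=\mathbb R_{>0}^D.\tag{2}$$
Indeed, $R$ preserves strict positivity and does not increase the sum of the components. Conversely, given $\beta\in\Delta_D^s$, divide each $\beta_z$ equally over $\rho^{-1}(z)$, and give the discarded categories positive weights with total less than $s-\beta_D$.

**Proposition 4.** $\Phi_{\mathrm{NV}}\in\mathbb C_{\mathrm{rs}}$.

For the IDMM, let $a^{(k)}:=a(a+1)\cdots(a+k-1)$, with $a^{(0)}:=1$. Define a linear functional $G_\alpha$ on the polynomials on $\mathbb R^A$ by
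$$G_\alpha(\theta^k):=\prod_{x\in A}\alpha_x^{(k_x)} .$$
For $\alpha\in\mathbb R^A_{>0}$, the classical moment formula for the Dirichlet distribution is $\mathrm{Di}_A(\theta^k|\alpha)=G_\alpha(\theta^k)/\alpha_A^{(k_A)}$ (see, for instance, Johnson, Kotz, & Balakrishnan, 1997). So $\mathrm{Di}_A(P|\alpha)=G_\alpha(P)/\alpha_A^{(n)}$ for any form $P$ of degree $n$, and therefore
$$P\in\Phi^s_{\mathrm{IDM}}(A)\iff G_\alpha(P)>0\text{ for all }\alpha\in\Delta_A^s.\tag{3}$$

**Lemma 5.** *For all $\alpha\in\mathbb R_{>0}^A$, all count vectors $m$ on $A$, all linear maps $R$ of partial relabellings from $A$ onto $D$, and all polynomials $Q$ on $\mathbb R^A$ and $P$ on $\mathbb R^D$:*

(i) $G_\alpha(\theta^mQ)=G_\alpha(\theta^m)\,G_{\alpha+m}(Q)$;

(ii) $G_\alpha(P\circ R)=G_{R\alpha}(P)$.

**Proposition 6.** *$\Phi^s_{\mathrm{IDM}}\in\mathbb C_{\mathrm{rs}}$ for all $s>0$, and $\Phi_{\mathrm H}\in\mathbb C_{\mathrm{rs}}$.*

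The lower previsions come at no extra cost. By (1), (3) and Lemma 5(i), the IDMM system has
$$\underline P_A^n(f|m)=\inf_{\alpha\in\Delta_A^s}\mathrm{Di}_A(M_f|m+\alpha)=\inf_{\alpha\in\Delta_A^s}\frac{G_{m+\alpha}(M_f)}{(m_A+\alpha_A)^{(n)}}.\tag{4}$$
The Haldane lower prevision is the supremum of (4) over $s$, that is, its limit as $s\downarrow0$. For $m\neq0$ the quotient is continuous at $\alpha=0$, so this limit is $G_m(M_f)/m_A^{(n)}$. This is the precise posterior prevision associated with Haldane's improper prior, as found by CBD.

*Running Example.* We have $G_\alpha(\vartheta_a(t\vartheta_a-\vartheta_b))=\alpha_a[t(\alpha_a+1)-\alpha_b]$. So our two polynomials belong to the IDMM system exactly when $t\ge s$, and to the Haldane system for all $t>0$. $\Diamond$

## 5. The Skeptical Inference Systems

Fix a coherent system $\Phi$. For a polynomial $p$ on $\Sigma_A$, call a non-empty set $K\subseteq A$

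- *live* if $p|_{\Sigma_K}\ne0$;
- *good* if $p|_{\Sigma_K}\in\Phi(K)$.

The empty set is neither, and good sets are live by B1. We define the *skeptical version* $\Phi^{\mathrm{sk}}$ of $\Phi$ by
$$p\in\Phi^{\mathrm{sk}}(A)\iff p\ne0\text{ and every minimal live set is good}.$$
By definition, $\Phi^s_{\mathrm{SI}}=(\Phi^s_{\mathrm{IDM}})^{\mathrm{sk}}$.

Every live set includes a minimal live set, and the only live subset of a minimal live set is that set itself. We can therefore remove minimality from the definition:
$$p\in\Phi^{\mathrm{sk}}(A)\iff p\ne0\text{ and every live set includes a good set}.\tag{5}$$
This version is easy to transport along a partial relabelling.

**Theorem 7.** *If $\Phi\in\mathbb C_{\mathrm{rs}}$, then $\Phi^{\mathrm{sk}}\in\mathbb C_{\mathrm{rs}}$.*

**Proposition 8.** $\Phi_{\mathrm{SC}}=(\Phi_{\mathrm{NV}})^{\mathrm{sk}}$.

Propositions 4 and 6 establish Theorem 1 for its first three systems. Theorem 7 and Proposition 8 then establish it for the other two.

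*Running Example.* The live sets for $\vartheta_a(t\vartheta_a-\vartheta_b)$ are $\{a\}$ and $\{a,b\}$. Those for $\theta_1\theta_4^2[t(\theta_1+\theta_2)-\theta_3]$ are the supersets of $\{1,4\}$. The restrictions to $\{a\}$ and $\{1,4\}$ are $t\vartheta_a^2$ and $t\theta_1^2\theta_4^2$, so both sets are good by B2. Hence both polynomials belong to the skeptical version of any coherent system. $\Diamond$

## 6. Characterisation of the IDMM Immediate Predictions

For $\Phi\in\mathbb C_{\mathrm{rs}}$ and $0\le k\le n$, let
$$\varphi(n,k):=\underline P^1_{\{a,b\}}\big(\mathbb I_{\{a\}}\,\big|\,(k,n-k)\big).$$
Applying (RI) to the map that sends a set $E$ to $a$ and its complement to $b$, we get
$$\underline P_A^1(\mathbb I_E|m)=\varphi(m_A,m_E)\quad\text{whenever }\emptyset\ne E\subsetneq A.\tag{6}$$
The system has *concave surprise* if $k\mapsto\varphi(n,n-k)$, or equivalently $k\mapsto\varphi(n,k)$, is concave on $\{0,\dots,n\}$ for every $n$.

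**Theorem 9** (CBD, Theorem 26). *Let $s>0$. Among the systems in $\mathbb C_{\mathrm{rs}}$ that have concave surprise and satisfy $\varphi(1,1)\ge1/(1+s)$, there is a smallest one. Its immediate predictive lower previsions coincide with those of $\Phi^s_{\mathrm{IDM}}$, and are given by*
$$\underline P_A^1(f|m)=\frac{\sum_{x\in A}f(x)m_x+s\min f}{m_A+s}.\tag{7}$$

By (7), this smallest system has $\varphi(1,1)=1/(1+s)$, so it is also the smallest when equality is required. Equation (7) also shows that different values of $s$ give different IDMM systems, so $\mathbb C_{\mathrm{rs}}$ contains uncountably many systems.

## 7. Conclusion

Theorem 1 comes down to a direct check of Condition (I) for two kinds of system, and to two closure properties of $\mathbb C_{\mathrm{rs}}$: under unions of chains, and under taking skeptical versions. The second property applies to any member of $\mathbb C_{\mathrm{rs}}$, so every new example immediately has a skeptical counterpart.

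The argument also shows where the modification of the IDMM is used. The original model has $\alpha_A=s$ rather than $\alpha_A<s$. Lemma 5 is unaffected by this, but the analogue of (2) fails as soon as a category is discarded.

Like the original, Theorem 9 concerns only lower previsions for a single future observation. We have not addressed the conjectures in Section 15 of CBD about the smallest systems themselves.

## Appendix A. Proofs

### A.1 Proofs of Results in Section 3

*Proof of Proposition 2.* Consider a partial relabelling $\rho\colon B\to D$ and a gamble $f$ on $D^n$. Let $g$ be the gamble on $A^n$ that equals $f\circ\rho$ on $B^n$ and is zero elsewhere. Expanding the products gives
$$M_f(R\theta)=\sum_{z\in D^n}f(z)\prod_{k=1}^n\sum_{x_k\in\rho^{-1}(z_k)}\theta_{x_k}=M_g(\theta).$$
Moreover, $Rm$ is the count vector of the sample after discarding and relabelling, and every form of positive degree is some $M_f$. By (1), therefore, (RI) is Condition (I) in the case $B=A$, and (SP) is Condition (I) in the case where $\rho$ is the identity on $B$.

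These two cases imply the general one. Write $R=R_2R_1$, where $R_1$ restricts to $B$ and $R_2$ relabels $B$ onto $D$. Apply the second case to $R_1$, $m$ and $P\circ R_2$, and then the first case to $R_2$, $R_1m$ and $P$. $\square$

### A.2 Proofs of Results in Section 4

Both $\Phi_{\mathrm{NV}}(A)$ and $\Phi^s_{\mathrm{IDM}}(A)$ are defined by strict positivity under a non-empty family of linear functionals, each of which is positive on all monomials. They therefore satisfy B1–B3, and by Proposition 2 we only need to check (I).

*Proof of Proposition 4.* A form belongs to $\Phi_{\mathrm{NV}}$ if and only if it is positive on the open orthant. Monomials are positive there. So, by (2), each side of (I) says that $P$ is positive on $\mathbb R_{>0}^D$. $\square$

*Proof of Lemma 5.* By linearity, we may assume that $P$ and $Q$ are monomials. Statement (i) then follows from $a^{(j+k)}=a^{(j)}(a+j)^{(k)}$.

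We prove (ii) for all $\alpha$ at once, by induction on the degree. Both sides equal $1$ for $P=1$. Suppose that (ii) holds for $P$, take any $z\in D$, and write $e_x$ for the unit count vectors. Using (i), the induction hypothesis, and (i) again, we find
$$G_\alpha\big((\vartheta_zP)\circ R\big)=\sum_{x\in\rho^{-1}(z)}\alpha_x\,G_{\alpha+e_x}(P\circ R)=(R\alpha)_z\,G_{R\alpha+e_z}(P)=G_{R\alpha}(\vartheta_zP).\qquad\square$$

*Proof of Proposition 6.* By Lemma 5, for every $\alpha\in\Delta_A^s$, the numbers $G_\alpha(\theta^m(P\circ R))$ and $G_{R\alpha}(\vartheta^{Rm}P)$ are both positive multiples of $G_{R\alpha+Rm}(P)$. Condition (I) for $\Phi^s_{\mathrm{IDM}}$ now follows from (2) and (3).

The systems $\Phi^s_{\mathrm{IDM}}$ grow as $s$ decreases, so they form a chain, and Corollary 3 gives $\Phi_{\mathrm H}\in\mathbb C_{\mathrm{rs}}$. $\square$

### A.3 Proofs of Results in Section 5

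For a form $P$, let $P_K$ be the form on $\mathbb R^K$ obtained by setting the variables outside $K$ to zero. A non-empty set $K$ is live if and only if $P_K\neq0$, that is, if and only if some monomial of $P$ involves only variables in $K$.

*Proof of Theorem 7.* We begin with coherence. B1 and closure under positive scaling are immediate. If $P$ has non-negative coefficients, then so does every $P_K$, so all live sets are good. This gives B2.

For addition, take $p,q\in\Phi^{\mathrm{sk}}(A)$, and let $K$ be minimal among the sets that are live for $p$ or for $q$. Each of $p|_{\Sigma_K}$ and $q|_{\Sigma_K}$ is zero or belongs to $\Phi(K)$, and they are not both zero. So $K$ is good for $p+q$. Such a $K$ exists, whence $p+q\neq0$. Any set that is live for $p+q$ is live for $p$ or for $q$, and so includes such a $K$. Hence $p+q\in\Phi^{\mathrm{sk}}(A)$ by (5).

We turn to (I). Fix $\rho\colon B\to D$, $m$ and $P$, and let
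$$Q:=\theta^m(P\circ R),\qquad Q':=\vartheta^{Rm}P,\qquad S:=A[m],\qquad\rho[K]:=\rho(K\cap B).$$
Live sets for $Q$ must include $S$, and live sets for $Q'$ must include $D[Rm]=\rho[S]$. We need two observations.

**(a)** *If $S\subseteq K\subseteq A$, then $K$ is live for $Q$ if and only if $L:=\rho[K]$ is live for $Q'$, and likewise for good.*

If $L=\emptyset$, then $R$ vanishes on $\mathbb R^K$. Since $P(0)=0$, neither set is live. Otherwise $\rho$ restricts to a partial relabelling from $K$ onto $L$, with linear map $R'$ say, and
$$Q_K=\theta^m(P_L\circ R'),\qquad Q'_L=\vartheta^{R'm}P_L.$$
Since $R'$ is onto, each of these forms is zero exactly when $P_L$ is. By (I) for $\Phi$, the first belongs to $\Phi(K)$ exactly when the second belongs to $\Phi(L)$.

**(b)** *If $S\subseteq K\subseteq A$ and $\rho[S]\subseteq L\subseteq\rho[K]$, then there is some $K'$ with $S\subseteq K'\subseteq K$ and $\rho[K']=L$.*

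It suffices to take $K':=K\setminus\rho^{-1}(D\setminus L)$.

By (a) with $K=A$, we have $Q\ne0$ if and only if $Q'\ne0$. We now compare the remaining condition in (5) for $Q$ and $Q'$.

Suppose that $Q'\in\Phi^{\mathrm{sk}}(D)$, and let $K$ be live for $Q$. By (a), $\rho[K]$ is live for $Q'$, so it includes a good set $L$. The set $K'\subseteq K$ provided by (b) is then good for $Q$, by (a). Hence $Q\in\Phi^{\mathrm{sk}}(A)$.

Conversely, suppose that $Q\in\Phi^{\mathrm{sk}}(A)$, and let $L$ be live for $Q'$. By (b) with $K=A$, we have $L=\rho[K']$ for some $K'\supseteq S$. By (a), $K'$ is live for $Q$, so it includes a good set $K''$. Then $\rho[K'']\subseteq L$ is good for $Q'$, by (a). Hence $Q'\in\Phi^{\mathrm{sk}}(D)$. $\square$

*Proof of Proposition 8.* Consider a generator $\theta^mq$ of $\Phi_{\mathrm{SC}}(A)$. All its live sets include $A[m]$, which is good with respect to $\Phi_{\mathrm{NV}}$. So it belongs to $(\Phi_{\mathrm{NV}})^{\mathrm{sk}}(A)$ by (5), and this set is closed under addition by Proposition 4 and Theorem 7.

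Conversely, represent an element of $(\Phi_{\mathrm{NV}})^{\mathrm{sk}}(A)$ by a form $P$ of positive degree. Let $K_1,\dots,K_r$ be its minimal live sets, and let $u_i:=\prod_{x\in K_i}\theta_x$. The variables occurring in any monomial of $P$ make up a live set, so that monomial is divisible by some $u_i$. Collecting terms, we get $P=\sum_{i=1}^r u_iq_i$ for some polynomials $q_i$.

For $j\ne i$ we have $K_j\not\subseteq K_i$, so $u_j$ vanishes on $\Sigma_{K_i}$. Since $K_i$ is good, it follows that $u_iq_i=P>0$ on $\operatorname{int}(\Sigma_{K_i})$. So $q_i$ is positive there, and each $u_iq_i$ is a generator of $\Phi_{\mathrm{SC}}(A)$. $\square$

### A.4 Proofs of Results in Section 6

By B1–B3, the set of those $\mu$ for which $f-\mu$ is desirable is a half-line, unbounded below, with endpoint in $[\min f,\max f]$. Also, $\underline P_A^1(\cdot|m)$ is super-additive and positively homogeneous, and it commutes with adding constants. In proving (7), or an inequality between its two sides, we may therefore assume that $\min f=0$.

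*Proof of Theorem 9.* Let $\mathcal K$ be the class of systems in the statement.

*The IDMM system satisfies (7) and belongs to $\mathcal K$.* By (4), its lower prevision is the infimum over $\alpha\in\Delta_A^s$ of
$$\frac{\sum_x f(x)(m_x+\alpha_x)}{m_A+\alpha_A}.$$
This quotient is at least $\sum_xf(x)m_x/(m_A+s)$, and it tends to that value as $\alpha\to se_y$, where $f(y)=0$. This proves (7). In particular $\varphi(n,k)=k/(n+s)$, so $\Phi^s_{\mathrm{IDM}}\in\mathcal K$ by Proposition 6.

*Every $\Phi\in\mathcal K$ satisfies (7) with $\ge$.* Fix $n\geq1$ and $t>s$. Since $\varphi(1,1)>1/(1+t)$, we have $\vartheta_a(t\vartheta_a-\vartheta_b)\in\Phi(\{a,b\})$. Let $E:=\{1,\dots,n\}$ and $C:=E\cup\{b\}$. For $k\in E$, apply (I) to the partial relabelling $k\mapsto a$, $b\mapsto b$, which discards the other categories. This gives
$$\theta_1\cdots\theta_n\,(t\theta_k-\theta_b)\in\Phi(C).$$
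Summing over $k$ and using $\theta_b=1-\theta_E$, we get $\theta_1\cdots\theta_n[(n+t)\theta_E-n]\in\Phi(C)$. By (6), $\varphi(n,n)\ge n/(n+t)$. Now let $t\downarrow s$. Concavity and $\varphi(n,0)\geq0$ then yield
$$\varphi(n,k)\ge\frac kn\,\varphi(n,n)\ge\frac k{n+s},$$
and the outer inequality is trivial for $n=0$. For any $A$ with at least two elements, super-additivity and (6) now give
$$\underline P_A^1(f|m)\ge\sum_{x\in A}f(x)\,\varphi(m_A,m_x)\ge\frac{\sum_xf(x)m_x}{m_A+s}.$$
If $A$ is a singleton, then $f=0$ and there is nothing to prove.

*The smallest system.* The intersection of all systems in $\mathcal K$ belongs to $\mathbb C_{\mathrm{rs}}$ by Corollary 3. Intersecting half-lines shows that its function $\varphi$ is the point-wise infimum of theirs. This infimum is concave in $k$ and satisfies $\varphi(1,1)\geq1/(1+s)$, so the intersection is the smallest member of $\mathcal K$. It satisfies (7) with $\ge$ by the second step, and with $\le$ because it is included in $\Phi^s_{\mathrm{IDM}}$. $\square$
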